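# PRESCRIBED ITERATES AND WORST-CASE ORDERS FOR DUAL RELAXATION WITH STRICTLY CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

Tseng and Bertsekas analyzed dual coordinate ascent for a strictly convex cost and $n$ linear inequalities. For a cost that is strongly convex of order $\gamma$, they allowed cycles of any lengths $T_k$ with $\sum_k T_k^{1-\gamma}=\infty$. We study the limits of this analysis under their assumptions on the cost, first for feasible problems with no constraint qualification. We show that every bounded sequence with vanishing increments is a coordinate projection of the primal sequence of cyclic relaxation, with exact line search, on a problem with three constraints. We then determine, for every $n\geq2$, which cycle lengths guarantee convergence, asymptotic feasibility, or a feasible limit point. In particular, for strongly convex costs a feasible limit point is guaranteed if and only if $n\leq4$ or $\sum_kT_k^{1-\gamma}=\infty$. For strongly convex problems that also satisfy their constraint qualification and Slater's condition, we determine the worst-case constraint violation over finitely many cycles in terms of the initial dual gap, up to a factor depending only on the line search tolerance. It shows the same transition between four and five constraints.

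## 1. Introduction.

A strictly convex cost can be minimized over a polyhedron by adjusting one Lagrange multiplier at a time. This idea underlies the methods of Hildreth [7] and Bregman [5]. Tseng and Bertsekas [18] developed it for costs that need not be differentiable or separable, and whose domain may encode further convex constraints.

Their analysis has two stages. The first uses only feasibility of the problem and shows that the constraint violation becomes small. Suppose that the iterations are divided into cycles of lengths $T_1,T_2,\dots$, each of which visits every constraint. If the $T_k$ are bounded, the violation tends to zero [18, Lemma 6]. If the cost is strongly convex of order $\gamma$ and

$$\sum_{k=1}^\infty T_k^{1-\gamma}=\infty, \tag{1.1}$$

it tends to zero along a subsequence [18, Lemma 7]. The second stage uses a constraint qualification to identify the limit as the optimal solution. Orders of the type (1.1) were introduced for separable costs in [17] and also appear in [16].

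Condition (1.1) comes from bounding the displacement over a cycle by the sum of the step lengths. In a fixed dimension this looks wasteful. For orthogonal projections onto finitely many lines, a small sum of squared steps forces a small displacement, however many steps are taken [8]. Moreover, Kiwiel [9] proved convergence under an arbitrary order that visits each constraint infinitely often, for a class of generalized Bregman functions (see also Bauschke and Borwein [2]). These convergence results use conditions that make the Bregman distance vanish along suitable convergent sequences. Such conditions are restrictive: Pauwels [11] showed that, for a continuous Legendre function on a compact domain, the classical one holds only if the domain is a polytope.

In this paper we show that, for the general costs of [18], the simple estimate cannot be improved once there are five constraints. Our main tool is a realization theorem. With three constraints, relaxed cyclically and exactly, the remaining primal variables can be made to follow any sequence allowed by the elementary estimates of [18]. For $\gamma=2$, the problem is a Euclidean projection onto the intersection of a compact convex set with three halfspaces. In the other direction, we show that two constraints cannot move the primal vector far without a corresponding dual gain. Together these facts give the following picture for feasible problems, when each constraint is relaxed infinitely often and the order is otherwise arbitrary.

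| Constraints | Always true | Can fail |
|---|---|---|
| $n=2$ | the primal iterates converge to the solution | |
| $n=3$ | every limit point is feasible | some limit point is optimal |
| $n=4$ | some limit point is feasible | every limit point is feasible |
| $n\geq5$ | the primal iterates are bounded | some limit point is feasible |

For strongly convex costs, the failure in the last row is possible exactly when (1.1) fails. These infinite examples do not satisfy the constraint qualification of [18]. Their truncations do, and they give lower bounds over any finite number of cycles that match the upper bounds.

The closest earlier counterexamples that we know are due to Powell [12] and to Bolte and Pauwels [4]. In Powell's examples the gradient stays away from zero, but the function is not convex. Bolte and Pauwels construct a smooth coercive convex function on which coordinate minimization has nonconvergent iterates. There every limit point is optimal, so in our setting the phenomenon concerns only the multipliers. It is also known that a sequence along which the gradient of a convex function vanishes need not be minimizing [1]. The complexity bounds for cyclic coordinate descent in [3] and [14] concern the number of coordinates, whereas ours concern the cycle lengths when this number is fixed.

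We borrow the strategy of choosing a trajectory first and fitting a function to it, as in [4] and [6]. Fitting by a supremum of minorants is a standard device of convex interpolation (see [13, Theorem 24.8] and [15]). The new ingredients are the trajectory of Lemma 4, an interpolation that keeps the cost continuous although the multipliers are unbounded, and the estimate of Lemma 2.

We describe the problem in §2 and state the results in §3. The estimates needed for the positive results are in §4. We prove the realization theorem in §5, classify the cycle lengths in §6, and treat finitely many cycles in §7.

## 2. Problem description.

We study the problem

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } Ax\geq b,$$

where $f:\Re^m\to(-\infty,\infty]$ and $A$ has $n\geq2$ rows. All norms are Euclidean. We scale the constraints so that each row of $A$ has norm at most 1; this does not affect the primal iterates. We write $C_f=\{x\mid f(x)<\infty\}$ and $X=\{x\mid Ax\geq b\}$, and we measure the *violation* at $x$ by

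$$V(x)=\max\{0,\ \max_i\,(b-Ax)_i\}.$$

Our standing assumptions are the following. The first is that of [18].

**ASSUMPTION A.** *The function $f$ is strictly convex and lower semicontinuous, its restriction to $C_f$ is continuous, and its conjugate is finite everywhere.*

**ASSUMPTION B₀.** *$C_f\cap X\neq\varnothing$.*

The condition on the conjugate is equivalent to $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Hence $f$ has compact level sets, and (P) has a unique solution $x^*$. The constraint qualification of [18], which we impose only where stated, is stronger than Assumption B₀:

**ASSUMPTION B.** *One can write $C_f=P\cap Q$ with $P$ and $Q$ convex, the closure of $P$ polyhedral, and $P\cap\mathrm{ri}(Q)\cap X\neq\varnothing$.*

By *Slater's condition* we mean that $Ax>b$ for some $x\in C_f$. Following [18], we call $f$ *strongly convex of order $\gamma$*, with constant $\sigma>0$, if

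$$f(x')-f(x)-f'(x;x'-x)\geq\sigma\|x'-x\|^\gamma\qquad\forall\,x,x'\in C_f. \tag{2.1}$$

We take $\gamma\geq2$. A convex function on a segment has a second order expansion almost everywhere, so (2.1) with $\gamma<2$ forces $C_f$ to be a single point.

The dual problem is to maximize over $p\geq0$ the concave function

$$q(p)=\min_x\{f(x)+\langle p,b-Ax\rangle\}.$$

The minimum is attained at a unique point $x(p)$, which depends continuously on $p$, and $q$ has the gradient $d(p)=b-Ax(p)$ [13, Theorems 23.5, 25.5, 26.3]. For $p\geq0$ we have $q(p)\leq f(x^*)$.

## 3. Relaxation algorithm and main results.

Fix $\delta\in(0,1)$. The method of [18] starts from any $p^0\geq0$ and repeats the following step.

**RELAXATION ITERATION.** Select an index $s$ and let $\beta=d_s(p)$.

- If $\beta=0$, leave $p$ unchanged.
- If $\beta>0$, raise $p_s$ to a value at which $0\leq d_s(p)\leq\delta\beta$.
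- If $\beta<0$, replace $p_s$ by a value in $[0,p_s]$ at which $d_s(p)\leq0$ and either $d_s(p)\geq\delta\beta$ or $p_s=0$.

The step is always possible because $q$ is bounded above on the nonnegative orthant. We call the resulting sequence $\{p^r\}$ a *run*, and we write

$$x^r=x(p^r),\qquad d^r=d(p^r),\qquad \Delta=f(x^*)-q(p^0).$$

Iteration $r$ produces $p^{r+1}$ from $p^r$. A run is *exact* if each new value of $p_s$ maximizes $q$ over $p_s\geq0$. Our examples are exact runs, so they apply for every $\delta$. The *Gauss-Southwell rule* selects an $s$ that maximizes $|p_s-\max\{0,p_s+d_s(p)\}|$.

In every run, $\{x^r\}$ is bounded and $x^{r+1}-x^r\to0$. Under (2.1), we also have $\sum_r\|x^{r+1}-x^r\|^\gamma<\infty$ (see [18] or §4). Our first result says that these properties characterize the coordinate projections of primal sequences.

**PROPOSITION 1.** *Let $\{y^r\}$ be a bounded sequence in $\Re^\ell$ with $y^{r+1}-y^r\to0$. There is a function $f$ on $\Re^3\times\Re^\ell$, with compact domain and satisfying Assumption A, such that the problem*

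$$\text{Minimize } f(u,y)\quad\text{subject to } u\geq0 \tag{3.1}$$

*has the following properties.*

(a) *It is feasible, its solution is $x^*=0$, and its dual has an optimal solution.*

(b) *In the exact run from $p^0=0$ with the order $1,2,3,1,2,3,\dots$, every line search has a unique maximizer, and $x^r=(u^r,y^r)$ for all $r$, where $u^r\to0$. The Gauss-Southwell rule produces the same run.*

(c) *If $\sum_r\|y^{r+1}-y^r\|^\gamma<\infty$ for some $\gamma\geq2$, then $f$ can be chosen strongly convex of order $\gamma$. If $\gamma=2$, it can be chosen equal to $\|x-a\|^2$ on its domain, for some vector $a$.*

For example, every nonempty compact connected $Y\subset\Re^\ell$ gives a projection problem for which the set of primal limit points is $\{0\}\times Y$. Indeed, for each $i$ there is a closed polygonal path through a fixed point of $Y$, with vertices in $Y$ and edges shorter than $1/i$, that passes within $1/i$ of every point of $Y$. Subdivide it until the squared edge lengths sum to at most $2^{-i}$, and let $\{y^r\}$ traverse these paths in turn.

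Given integers $T_k\geq n$, put $\tau_1=0$ and $\tau_{k+1}=\tau_k+T_k$. A run *has cycle lengths* $\{T_k\}$ if, for each $k$, every index is selected in at least one of the iterations $\tau_k,\dots,\tau_{k+1}-1$. Every run that selects each index infinitely often has some sequence of cycle lengths.

**PROPOSITION 2.** *Fix $n\geq2$ and integers $T_k\geq n$. Call a property guaranteed if it holds for every problem with $n$ constraints satisfying Assumptions A and B₀, and for every run with cycle lengths $\{T_k\}$.*

(a) *$x^r\to x^*$ is guaranteed if and only if $n=2$.*

(b) *$V(x^r)\to0$ is guaranteed if and only if $n\leq3$ or $\sup_kT_k<\infty$.*

(c) *$\liminf_rV(x^r)=0$ is guaranteed if and only if $n\leq4$ or $\liminf_kT_k<\infty$.*

(d) *If the costs are restricted to be strongly convex of a given order $\gamma\geq2$, then* (a) *and* (b) *are unchanged, and $\liminf_rV(x^r)=0$ is guaranteed if and only if $n\leq4$ or $\sum_kT_k^{1-\gamma}=\infty$.*

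*Each failure occurs for an exact run from $p^0=0$ with unique line search maximizers, on a problem that has at most five variables and an optimal dual solution.*

The last result holds under all the assumptions of [18].

**PROPOSITION 3.** *Fix $n\geq2$, $\gamma\geq2$, and integers $T_1,\dots,T_K\geq n$. Consider all problems with $n$ constraints that satisfy Assumptions A and B, Slater's condition, and* (2.1)*, and all runs with $\Delta>0$ whose first $K$ cycles have these lengths. Let $W$ be the supremum over them of*

$$(\sigma/\Delta)^{1/\gamma}\min_{0\leq r\leq\tau_{K+1}}V(x^r).$$

*Then*

$$\frac1{64}\,H^{-1/\gamma}\leq W\leq\frac{16}{1-\delta}\,H^{-1/\gamma},\qquad\text{where } H=\begin{cases}K&\text{if } n\leq4,\\ 1+\sum_{k=1}^KT_k^{1-\gamma}&\text{if } n\geq5.\end{cases}$$

*For $\gamma=2$ and $n\geq5$, the lower bound is achieved by a strictly convex quadratic program in five variables, with $C_f$ a polytope.*

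Thus, for $\gamma=2$, fixed $\delta$, cycles of constant length $T$, and small $\epsilon$, the worst-case number of iterations needed to reach a violation of $\epsilon\sqrt{\Delta/\sigma}$ is of order $T/\epsilon^2$ for $n\leq4$ and of order $T^2/\epsilon^2$ for $n\geq5$.

These results have three limitations. First, the lower bounds concern the worst order with the given cycle lengths and the exact line search; they are not claims about every order or stepsize rule. Second, we do not claim that (1.1) is necessary for convergence on a fixed problem satisfying Assumption B. The problems in Proposition 3 depend on the horizon. Third, in the examples of §5 the multipliers grow exponentially, so they do not contradict bounds that involve the radius of a dual level set, such as those in [3].

## 4. Technical preliminaries.

In this section we fix a problem satisfying Assumptions A and B₀ and a run. Let $\Pi=\{p\geq0\mid q(p)\geq q(p^0)\}$. The first lemma recasts estimates from [18, §§4–6] in a form that also applies between consecutive iterates.

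**LEMMA 1.** (a) *The points $x(p)$, $p\in\Pi$, lie in a compact convex subset $Z$ of $C_f$.*

(b) *There is a nondecreasing function $\eta$, with $\eta(t)\to0$ as $t\downarrow0$, such that if $p,p'\in\Pi$ and $\langle d(p'),p'-p\rangle\geq0$, then $q(p')\geq q(p)$ and*

$$\|x(p')-x(p)\|\leq\eta\big(q(p')-q(p)\big).$$

(c) *Under* (2.1)*, one can take $\eta(t)=(t/\sigma)^{1/\gamma}$, and $\sigma\|x(p)-x^*\|^\gamma\leq f(x^*)-q(p)$ for all $p\geq0$.*

PROOF. (a) Choose $\epsilon>0$ so that $f\leq f(x^*)+1$ at all points of $C_f$ within distance $\epsilon$ of $x^*$. Suppose that $p\in\Pi$ and that $x=x(p)$ is farther away. Put $\theta=\epsilon/\|x-x^*\|$ and $z=x^*+\theta(x-x^*)$. Since $\langle p,b-Ax^*\rangle\leq0$,

$$q(p)\leq f(z)+\langle p,b-Az\rangle\leq f(x^*)+1+\theta\big(q(p)-f(x)\big).$$

Hence $f(x)\leq f(x^*)+(\Delta+1)\|x-x^*\|/\epsilon$. Because $f$ grows superlinearly, this bounds both $x$ and $f(x)$. We can therefore take $Z$ to be a level set of $f$.

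(b) Let $D(x,p)=f(x)+\langle p,b-Ax\rangle-q(p)\geq0$. Then

$$D(x(p'),p)=q(p')-q(p)-\langle d(p'),p'-p\rangle\leq q(p')-q(p). \tag{4.1}$$

The function $D(\cdot,p)$ vanishes at $x(p)$ and is nonnegative at the midpoint of $x$ and $x(p)$, so

$$D(x,p)\geq f(x)+f(x(p))-2f\big(\tfrac12(x+x(p))\big).$$

Let $\eta(t)$ be the largest value of $\|x-x'\|$ over $x,x'\in Z$ with $f(x)+f(x')-2f(\frac12(x+x'))\leq t$. Since $f$ is continuous and strictly convex on the compact set $Z$, we have $\eta(t)\to0$ as $t\downarrow0$.

(c) Since $A^{\mathrm T}p\in\partial f(x(p))$, (2.1) gives $D(x,p)\geq\sigma\|x-x(p)\|^\gamma$. Combine this with (4.1) and with $D(x^*,p)\leq f(x^*)-q(p)$. Q.E.D.

Interpolate the run linearly to a path $p(t)$, $t\geq0$, with $p(r)=p^r$. We abbreviate $x(p(t))$ and $d(p(t))$ to $x(t)$ and $d(t)$. As $d_s$ is nonincreasing in $p_s$, the iteration never overshoots:

$$d_i(t)\,(p_i^{r+1}-p_i^r)\geq0\qquad\text{for all } i \text{ and all } t\in[r,r+1]. \tag{4.2}$$

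In particular, $q(p(t))$ is nondecreasing. For integers $r\leq r'$, let

$$G(r,r')=q(p^{r'})-q(p^r),\qquad \Omega(r,r')=\mathrm{diam}\{x^r,\dots,x^{r'}\}.$$

Then $G(r,r')\to0$ as $r\to\infty$, uniformly in $r'$. By Lemma 1 and (4.2),

$$\|x^{r+1}-x^r\|\leq\eta(G(r,r+1)). \tag{4.3}$$

We call the iterations $r,\dots,r'-1$ the *window* $[r,r')$. The next lemma shows that a window that uses two indices behaves like a single step, whatever its length.

**LEMMA 2.** *If at most two indices are selected in the window $[r,r')$, then*

$$\mathrm{diam}\{x(t)\mid r\leq t\leq r'\}\leq14\,\eta(G(r,r')).$$

PROOF. Assume that the indices belong to $\{1,2\}$, and put $\bar\eta=\eta(G(r,r'))$. For $t,t'\in[r,r']$, write $t'\succ t$ if $\langle d(t'),p(t')-p(t)\rangle\geq0$. By Lemma 1(b), this implies $\|x(t')-x(t)\|\leq\bar\eta$.

For each of the four vectors $e=(\pm1,0),(0,\pm1)$, let $J_e$ be the closed set of times at which $(d_1(t),d_2(t))$ is a nonnegative multiple of $e$. Let $J$ be the union of these sets. Only $p_1$ and $p_2$ vary in the window. So if $t,t'\in J_e$, then $t'\succ t$ or $t\succ t'$, according to the sign of the component of $p(t')-p(t)$ along $e$. Hence $x(J_e)$ has diameter at most $\bar\eta$.

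Now let $t\notin J$ and $t>r$, and let $t_0$ be the largest element of $\{r\}\cup(J\cap[r,t])$. On $(t_0,t]$, each of $d_1$ and $d_2$ has a constant nonzero sign. By (4.2), each of $p_1$ and $p_2$ moves there only in the direction of that sign. Hence $t\succ t_0$.

It follows that every $x(t)$ is within $\bar\eta$ of $x^r$ or of a point of one of the four sets $x(J_e)$. The connected set $\{x(t)\mid r\leq t\leq r'\}$ is thus covered by one set of diameter at most $2\bar\eta$ and four sets of diameter at most $3\bar\eta$. Its projection onto any line is an interval, which has length at most $14\bar\eta$. Q.E.D.

**LEMMA 3.** *If the index $i$ is selected in the window $[r,r')$, then $d_i^t\leq\Omega(r,r')/(1-\delta)$ for $t=r,\dots,r'$.*

PROOF. Let $M$ be the largest of these $d_i^t$, and assume $M>0$. If $i$ is selected at iteration $j$ of the window, then $d_i^{j+1}\leq\delta\max\{0,d_i^j\}\leq\delta M$. The rows of $A$ have norm at most 1, so

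$$M\leq d_i^{j+1}+\Omega(r,r')\leq\delta M+\Omega(r,r').$$

Q.E.D.

## 5. Construction of a cost with prescribed iterates.

The multipliers in our examples follow a staircase in $\Re^3$. Each edge of the staircase maximizes a linear functional over the whole staircase, with a fixed margin at all other vertices. Because of this margin, the interpolation inequalities between nonconsecutive iterates will have room to spare. Only those between consecutive iterates will restrict $\{y^r\}$.

Let $e(0),e(1),e(2)$ be the coordinate vectors of $\Re^3$, and extend the notation by $e(r+3)=e(r)$. Put $c_t=t2^t$ and, for $r\geq0$,

$$v^r=c_re(r)+c_{r+1}e(r+1)+c_{r+2}e(r+2),\qquad w^r=2^{-r}\Big[\frac{r+1}2\,e(r+1)-(r+2)\,e(r)\Big].$$

**LEMMA 4.** (a) *The vector $v^{r+1}-v^r$ is a positive multiple of $e(r)$, and $\langle w^{r+1},e(r)\rangle=0$.*

(b) *$\langle v^j,w^k\rangle=1$ if $j\in\{k-1,k\}$, and $\langle v^j,w^k\rangle\leq1/2$ otherwise.*

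(c) *For each $k$, $\limsup_{j\to\infty}\langle v^j,w^k\rangle/\|v^j\|<0$.*

PROOF. Part (a) follows from $v^{r+1}-v^r=(c_{r+3}-c_r)e(r)$ and the definition of $w^{r+1}$.

Suppose that one of $j$ and $j+1$ is congruent to $k$ modulo 3, and call it $t$. Then

$$\langle v^j,w^k\rangle=2^{-k}\Big[\frac{k+1}2c_{t+1}-(k+2)c_t\Big]=2^{t-k}(k+1-t).$$

This equals 1 for $t=k$, is negative for $t\geq k+3$, and equals $(1+3i)8^{-i}\leq1/2$ for $t=k-3i$ with $i\geq1$. In the remaining case $j\equiv k+1$, and

$$\langle v^j,w^k\rangle=2^{j-k}\Big[\frac{(k+1)j}2-4(k+2)(j+2)\Big]\leq-j2^{j-k}.$$

This proves (b). The same formulas give (c), since $\|v^j\|=O(j2^j)$. Q.E.D.

We now define the cost. Let $\ell\geq1$ and $\rho=1/(2\sqrt{\ell+3})\leq1/4$. The cube $U=[-\rho,\rho]^{\ell+3}$ has diameter 1. We write its points as $x=(u,y)$. The data of the construction are a sequence $\{y^r\}$ in $\Re^\ell$ and a strictly convex function $\psi:[0,\infty)\to[0,\infty)$ such that

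$$\|y^r\|\leq\rho/2,\qquad \psi(t)\leq t^2\ \text{ for } 0\leq t\leq1,\qquad E:=\sum_{r=0}^\infty\psi\big(2\|y^{r+1}-y^r\|\big)<\infty. \tag{5.1}$$

Such a $\psi$ is continuous and strictly increasing. Put

$$\epsilon_r=\psi\big(2\|y^{r+1}-y^r\|\big)+\frac1{(r+1)(r+2)},\qquad \mu_r=E+5+\sum_{i\geq r}\epsilon_i,$$

so that $E+5<\mu_r\leq\mu_0=2E+6$. The dual value at iteration $r$ will be $-\mu_r$.

Choose $S>0$ so large that $(\mu_0+1)\|w^r\|/S\leq\rho/(2r+2)$ for all $r$. By the intermediate value theorem, there is a $\lambda_r\in[\mu_r,\mu_r+1]$ with

$$\lambda_r=\mu_r+\|y^r\|^2+\lambda_r^2\|w^r\|^2/S^2.$$

Set

$$\pi^r=Sv^r,\qquad u^r=\lambda_rw^r/S,\qquad z^r=(u^r,y^r).$$

Then $\lambda_r=\mu_r+\|z^r\|^2$ and $\|u^r\|\leq\rho/(2r+2)$, and $z^r$ lies in the interior of $U$. Since $2\|u^{r+1}-u^r\|\leq1/(2r+2)$, we have

$$\psi\big(\|z^{r+1}-z^r\|\big)\leq\psi\big(2\|y^{r+1}-y^r\|\big)+\psi\big(2\|u^{r+1}-u^r\|\big)<\epsilon_r. \tag{5.2}$$

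For each $j\geq0$, define

$$\begin{aligned}
\phi_j(x)&=\langle\pi^j,u\rangle-\mu_j+\psi(\|x-z^j\|),\\
L_j(x)&=\langle\pi^j,u\rangle-\mu_j+\|x-z^j\|^2-\|x\|^2,\\
\kappa_j&=\|z^{j+1}-z^j\|^2-\psi(\|z^{j+1}-z^j\|).
\end{aligned}$$

The function $L_j$ is affine. We have $\kappa_j\geq0$, and $\kappa_j\to0$ by (5.2). Also,

$$\phi_j(x)\leq\|x\|^2+L_j(x)\qquad\forall\,x\in U. \tag{5.3}$$

Finally, fix a *horizon* $N\in\{1,2,\dots,\infty\}$ and let

$$C=\{x\in U\mid L_j(x)\leq\kappa_j\ \ \forall\,j\leq N\},$$

$$F(x)=\begin{cases}\max\{\|x\|^2,\ \sup_{j\leq N}\phi_j(x)\}&\text{if } x\in C,\\ \infty&\text{otherwise,}\end{cases}\qquad f(x)=F(x)-\langle\pi^0,u\rangle. \tag{5.4}$$

Since $L_j(0)\leq1-\mu_j<0$, we have $0\in C$ and $f(0)=F(0)=0$.

**LEMMA 5.** *The function $f$ satisfies Assumption A, and $C_f=C$. If $\psi(t)=t^\gamma$ with $\gamma\geq2$, then* (2.1) *holds with $\sigma=2^{1-\gamma}$. If $\psi(t)=t^2$, then $F(x)=\|x\|^2$ on $C$.*

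PROOF. It suffices to consider $F$. The set $C$ is compact and convex, and on it $\phi_j(x)\leq\|x\|^2+\kappa_j$ by (5.3). Omitting the indices $j>i$ from the supremum in (5.4) therefore changes $F$ on $C$ by at most $\sup_{j>i}\kappa_j$. Thus $F$ is a uniform limit of continuous functions on $C$. It is consequently continuous on $C$, lower semicontinuous on the whole space, and has a finite conjugate. If $\psi(t)=t^2$, then every $\kappa_j$ is zero, so $F(x)=\|x\|^2$ on $C$.

Fix distinct $x,x'\in C$, and call $\frac12h(x)+\frac12h(x')-h(\frac12(x+x'))$ the *gap* of a function $h$. A common lower bound on the gaps of a family of functions is also a lower bound on the gap of their supremum. The function $\psi(\|\cdot-z\|)$ is strictly convex, and its gap is continuous in $z\in U$. So the gaps of the $\phi_j$ and of $\|\cdot\|^2$ have a positive common lower bound. Hence $F$ is strictly convex.

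Now let $\psi(t)=t^\gamma$. By the parallelogram law,

$$\Big\|\frac{\xi+\xi'}2\Big\|^\gamma+\Big\|\frac{\xi-\xi'}2\Big\|^\gamma\leq\Big(\frac{\|\xi\|^2+\|\xi'\|^2}2\Big)^{\gamma/2}\leq\frac{\|\xi\|^\gamma+\|\xi'\|^\gamma}2.$$

So each $\phi_j$ has gap at least $2^{-\gamma}\|x-x'\|^\gamma$. The same holds for $\|\cdot\|^2$, because $\|x-x'\|\leq1$. Therefore

$$F'(x;x'-x)\leq2\Big[F\Big(\frac{x+x'}2\Big)-F(x)\Big]\leq F(x')-F(x)-2^{1-\gamma}\|x'-x\|^\gamma.$$

Q.E.D.

**LEMMA 6.** *Let $k\leq N$.*

(a) *The point $z^k$ minimizes $F(x)-\langle\pi^k,u\rangle$, and the minimum value is $-\mu_k$.*

(b) *If $e$ is a coordinate vector of $\Re^{3+\ell}$ with $\langle e,z^k\rangle=0$, then*

$$\min_x\{F(x)-\langle\pi^k,u\rangle-\theta\langle e,x\rangle\}<-\mu_k\qquad\forall\,\theta\neq0.$$

PROOF. (a) We use Lemma 4(b), the identity $\lambda_k=\mu_k+\|z^k\|^2$, and the inequality $\mu_k/2-\mu_j<-2$. They give

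$$\langle\pi^j,u^k\rangle-\mu_j-\|z^k\|^2\ \begin{cases}=0&\text{if } j=k,\\ =-\epsilon_j&\text{if } j=k-1,\\ <-2&\text{otherwise.}\end{cases}$$

Thus $L_k(z^k)=0$ and $\phi_k(z^k)=\|z^k\|^2$. Using (5.2) for $j=k-1$, and $\|z^k-z^j\|\leq1$ for the other $j$, we also obtain

$$L_j(z^k)<\kappa_j\quad\text{and}\quad\phi_j(z^k)<\|z^k\|^2\qquad\forall\,j\neq k. \tag{5.5}$$

Hence $z^k\in C$ and $F(z^k)=\phi_k(z^k)$. Since $F\geq\phi_k$, part (a) follows.

(b) We first show that the inequalities (5.5) persist on a neighborhood of $z^k$ that does not depend on $j$. By Lemma 4(c), there are an index $j_0$ and a neighborhood of $z^k$ in $U$ on which $\langle\pi^j,u\rangle\leq0$ for all $j\geq j_0$. There $L_j(x)\leq1-\mu_j<0$, and $\phi_j(x)<\|x\|^2$ by (5.3). The finitely many remaining indices $j\neq k$ are handled by continuity.

Let $g=(\pi^k,0)-2z^k$ be the gradient of $L_k$. For small $\xi$ orthogonal to $g$, we have $L_k(z^k+\xi)=0$. By (5.3) and the preceding paragraph, $z^k+\xi\in C$ and $F(z^k+\xi)=\|z^k+\xi\|^2$. It follows that any two subgradients of $F$ at $z^k$ differ by a multiple of $g$.

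Taking $x=z^k$ shows that the minimum in (b) is at most $-\mu_k$. If equality holds, then $(\pi^k,0)$ and $(\pi^k,0)+\theta e$ are both subgradients at $z^k$, so $e$ is parallel to $g$. But in the direction $(e(k),0)$, the component of $z^k$ is negative and that of $g$ is positive. The first fact gives $e\neq(e(k),0)$, and the second then shows that $e$ is not parallel to $g$. Q.E.D.

**PROOF OF PROPOSITION 1.** Replacing $f(x)$ by $\alpha^2f(x/\alpha)$, with $\alpha>0$, multiplies both the primal and the dual iterates by $\alpha$. We may therefore assume that $\|y^r\|\leq\rho/2$.

In case (c), take $\psi(t)=t^\gamma$. In general, put $t_r=2\|y^{r+1}-y^r\|$ and $\psi_i(t)=\max\{0,t-1/i\}^2$, and take

$$\psi(t)=\sum_{i=1}^\infty\frac{2^{-i}\,\psi_i(t)}{1+\sum_r\psi_i(t_r)}. \tag{5.6}$$

The denominators are finite because $t_r\to0$. This $\psi$ is convex and is affine on no interval, so it is strictly convex. It satisfies (5.1) with $E\leq1$. Define $f$ by (5.4) with $N=\infty$. Lemma 5 gives Assumption A and part (c), with $a=(\pi^0/2,0)$ after an immaterial constant is added to $f$.

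Let $p^r=\pi^r-\pi^0$. By Lemma 4(a), $p^r\geq0$, and $p^{r+1}$ is obtained from $p^r$ by a positive step along $e(r)$. By Lemma 6(a),

$$x(p^r)=z^r,\qquad q(p^r)=-\mu_r,\qquad d(p^r)=-u^r. \tag{5.7}$$

The component of $d(p^r)$ along $e(r)$ is positive and exceeds the other two in absolute value, so the Gauss-Southwell rule selects it. The component of $d(p^{r+1})$ along $e(r)$ is zero. By Lemma 6(b), $p^{r+1}$ is the unique maximizer of $q$ on the search line. This proves (b).

Let $\omega$ be a limit point of $v^j/\|v^j\|$. Its entries are proportional to $1,2,4$ in some order, so $\omega>0$. For $x\in C$, the inequalities $L_j(x)\leq\kappa_j$ bound $\langle\pi^j,u\rangle$ from above, and hence $\langle\omega,u\rangle\leq0$. Every point of $C$ with $u\geq0$ therefore has $u=0$ and $f(x)\geq\|x\|^2$. So $x^*=0$.

Moreover, $F(x)-t\langle\omega,u\rangle\geq0$ on $C$ for every $t\geq0$, with equality at $x=0$. For large $t$, the vector $p=t\omega-\pi^0$ is thus nonnegative and satisfies $q(p)=0=f(x^*)$. This proves (a). Q.E.D.

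## 6. Analysis of the order of relaxation.

We prove the two directions of Proposition 2 separately. The sufficiency of the conditions on $\{T_k\}$ is essentially Lemmas 6 and 7 of [18]. We repeat the short argument because §7 uses it.

**PROOF OF PROPOSITION 2: SUFFICIENCY.**

*Conditions on $\{T_k\}$.* By Lemma 3,

$$(1-\delta)V(x^t)\leq\sum_{r=\tau_k}^{\tau_{k+1}-1}\|x^{r+1}-x^r\|\qquad\text{for } \tau_k\leq t\leq\tau_{k+1}.$$

By (4.3), the right side tends to zero along any sequence of cycles of bounded length. This settles the conditions in (b) and (c). Under (2.1), Hölder's inequality and (4.3) give

$$\sigma\big[(1-\delta)V(x^{\tau_k})\big]^\gamma\,T_k^{1-\gamma}\leq G(\tau_k,\tau_{k+1}). \tag{6.1}$$

The right sides sum to at most $\Delta$, which settles the condition in (d).

*The case $n\leq4$.* Inside the $k$th cycle, choose a shortest window $[r,r')$ in which every index is selected. By minimality, its first and last indices are distinct and occur only once in it. So at most two indices are selected in $[r+1,r'-1)$. Lemmas 2 and 3 and (4.3) yield

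$$\min_{\tau_k\leq t\leq\tau_{k+1}}V(x^t)\leq\frac{16}{1-\delta}\,\eta\big(G(\tau_k,\tau_{k+1})\big), \tag{6.2}$$

and the right side tends to zero.

*The case $n\leq3$.* Let $r<r'$ be consecutive iterations at which $i$ is selected. At most two indices are selected in $[r+1,r')$, so $\Omega(r,r')\leq15\,\eta(G(r,r'))$. By Lemma 3, $\limsup_td_i^t\leq0$. This holds for each $i$, so $V(x^r)\to0$.

*The case $n=2$.* By Lemmas 1 and 2, $x(t)$ converges to some $\bar x\in C_f$. Let $\bar d=b-A\bar x$. By the previous case, $\bar d\leq0$.

If $\bar d_i<0$, then $d_i^{r+1}<\delta d_i^r<0$ for large $r$, so every sufficiently late selection of $i$ leaves $p_i=0$. Hence there is an $r_0$ such that $\langle p(t),\bar d\rangle=0$ for all $t\geq r_0$.

We use the notation of the proof of Lemma 2 on the whole half-line. We claim that there is a $t_0\geq r_0$ such that $t\succ t_0$ for arbitrarily large $t$. If $J$ is bounded, any $t_0\geq r_0$ beyond $J$ works, by (4.2). Otherwise some $J_e$ is unbounded, and we choose $t_0\geq r_0$ in it. If $d(t_0)=0$, then $p(t_0)$ and all later $p(t)$ maximize $q$ over $\Re^2$, so $d(t)=0$ and the claim holds. If $d(t_0)\neq0$, concavity gives

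$$0\leq q(p(t))-q(p(t_0))\leq\langle d(t_0),p(t)-p(t_0)\rangle\qquad\forall\,t\geq t_0.$$

Then $\langle e,p(t)-p(t_0)\rangle\geq0$, and $t\succ t_0$ for every later $t\in J_e$. This proves the claim.

As $t\to\infty$ through the times given by the claim,

$$f(x^*)\geq q(p(t))=f(x(t))+\langle p(t),d(t)\rangle\geq f(x(t))+\langle p(t_0),d(t)\rangle\longrightarrow f(\bar x).$$

Since $\bar x$ is feasible, $\bar x=x^*$. Q.E.D.

**PROOF OF PROPOSITION 2: NECESSITY.** Let $n\geq3$, $\nu=\max\{1,\lfloor(n-2)/3\rfloor\}$, and $n'=n-3\nu$. Thus $n'=0$ for $n=3$, $n'=1$ for $n=4$, and $2\leq n'\leq4$ for $n\geq5$. We use the cost (5.4) with $N=\infty$ and two kinds of constraints:

- $3\nu$ *driving* constraints, namely the list $u_1\geq0$, $u_2\geq0$, $u_3\geq0$ repeated $\nu$ times;
- $n'$ *test* constraints, each of the form $y_i\geq0$.

The $k$th cycle relaxes each test constraint once. Its other $R_k=T_k-n'$ iterations continue cyclically through the list of driving constraints. Since $R_k\geq3\nu$, every constraint is visited in every cycle. Since $R_k\geq3$ and $n'\leq4$, we also have $3T_k/7\leq R_k\leq T_k$.

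We start from $p^0=0$ and will relax a test constraint only when it is satisfied, so its multiplier stays zero. The function $q$ depends on the multipliers of identical constraints only through their sum. Hence, by (5.7), the primal vector after $j$ driving iterations is $z^j$.

Each line search has a unique maximizer. This follows from Lemma 6(b) or, for a strictly satisfied test constraint, from $p_s=0$ and $d_s<0$. As in §5, $x^*=0$ and an optimal dual solution exists. It remains to choose $\{y^j\}$ and $\psi$.

(a) Let $\ell=1$, $y^j=\rho/2$ for all $j$, and $\psi(t)=t^2$. The test constraints are always satisfied, and $x^r\to(0,\rho/2)\neq x^*$.

(b) Suppose that $n\geq4$ and $\sup_kT_k=\infty$. Let $\ell=1$, and choose an infinite set $\mathcal K$ with $\sum_{k\in\mathcal K}1/R_k<\infty$. In a cycle $k\in\mathcal K$, let $y$ move from $0$ to $-\rho/2$ in $\lfloor R_k/2\rfloor$ equal steps and return in $\lceil R_k/2\rceil$ equal steps. In the other cycles, let $y=0$. The squared increments are summable, so we can take $\psi(t)=t^2$. Relax the test constraints at the start of each cycle. Then $\limsup_rV(x^r)\geq\rho/2$.

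The costs in these two examples are strongly convex of order 2 on a set of diameter at most 1. They are therefore strongly convex of every order $\gamma\geq2$.

(c), (d) Suppose that $n\geq5$. Let $\ell=2$, so that $\rho=1/(2\sqrt5)$, and include both $y_1\geq0$ and $y_2\geq0$ among the test constraints. Let $y$ move back and forth along the segment with endpoints $(-\rho/2,0)$ and $(0,-\rho/2)$, crossing it once during the $k$th cycle in $R_k$ equal steps.

Each test constraint holds with equality at one endpoint, and we relax it at the start or at the end of the cycle accordingly. At all times $y_1+y_2=-\rho/2$, so

$$V(x^r)\geq\frac\rho4=\frac1{8\sqrt5}\qquad\forall\,r. \tag{6.3}$$

In the $k$th cycle, $2\|y^{j+1}-y^j\|=1/(\sqrt{10}\,R_k)\leq1/T_k$. If $T_k\to\infty$, the increments tend to zero, and the choice (5.6) of $\psi$ proves necessity in (c). If $\psi(t)=t^\gamma$, then

$$E\leq\sum_kT_k^{1-\gamma}. \tag{6.4}$$

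So (5.1) holds whenever this series converges, and Lemma 5 gives necessity in (d). Q.E.D.

## 7. Worst-case analysis for the strongly convex cost case.

We now stop the construction after finitely many cycles, which restores the constraint qualification.

**PROOF OF PROPOSITION 3.** Let $\tau=\tau_{K+1}$, $\Sigma=\sum_{k\leq K}T_k^{1-\gamma}$, and $V_0=\min_{r\leq\tau}V(x^r)$.

*Upper bounds.* Some cycle has $G(\tau_k,\tau_{k+1})\leq\Delta/K$. For $n\leq4$, the bound therefore follows from (6.2) and Lemma 1(c).

For $n\geq5$, note that $V(x^\tau)\leq\|x^\tau-x^*\|$, so Lemma 1(c) gives $\sigma V_0^\gamma\leq f(x^*)-q(p^\tau)$. Adding the inequalities (6.1) for $k\leq K$, we obtain

$$\sigma[(1-\delta)V_0]^\gamma(1+\Sigma)\leq\Delta.$$

*Lower bound for $n\geq5$.* Take the last example of §6 with $\psi(t)=t^\gamma$. Keep $y^j$ constant after the $K$th cycle, and use the finite horizon $N=R_1+\dots+R_K$ in (5.4).

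Then $C$ is a polytope. It contains $0$ in its interior, because $L_j(0)<0\leq\kappa_j$. Hence Slater's condition holds, and Assumption B holds with $P=C$ and $Q=\Re^5$. Lemma 5 gives Assumption A and $\sigma=2^{1-\gamma}$. For $\gamma=2$ the problem is a quadratic program.

By Lemma 6, (5.7) remains valid up to the horizon, so (6.3) holds for $r\leq\tau$. Since $0$ is feasible, (6.4) gives

$$\Delta\leq f(0)-q(0)=2E+6\leq6(1+\Sigma).$$

Thus $\Delta/\sigma\leq3\cdot2^\gamma(1+\Sigma)$, and

$$(\sigma/\Delta)^{1/\gamma}V_0\geq\frac{(1+\Sigma)^{-1/\gamma}}{2\sqrt3\cdot8\sqrt5}\geq\frac1{64}(1+\Sigma)^{-1/\gamma}.$$

*Lower bound for $2\leq n\leq4$.* Here let $e(0),e(1)$ be the coordinate vectors of $\Re^2$, with $e(j+2)=e(j)$. Put $\pi^j=je(j)+(j+1)e(j+1)$ and

$$f(x)=\max_{0\leq j\leq2K}\big\{\langle\pi^j,x\rangle+j+2^{-\gamma/2}\|x+e(j)\|^\gamma\big\},\qquad x\in\Re^2.$$

Impose $x_1\geq0$ and $n-1$ copies of $x_2\geq0$. Assumptions A and B and Slater's condition hold. The argument of Lemma 5 gives (2.1) with $\sigma=2^{1-3\gamma/2}$.

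Every term in the maximum vanishes at both $-e(0)$ and $-e(1)$. So for $j\leq2K$, the function $f(x)-\langle\pi^j,x\rangle$ has the minimum value $j$, attained at $-e(j)$. Since $\pi^{j+1}-\pi^j=2e(j)$, the vectors $\pi^0,\dots,\pi^{2K}$ form an exact run that alternates between the first two constraints, with all other multipliers zero.

Begin each cycle with two steps of this run. Spend the rest of the cycle on the copies of $x_2\geq0$, which then hold with equality and leave $p$ unchanged. We obtain $V_0=1$ and $\Delta\leq f(0)\leq3K$. Hence

$$(\sigma/\Delta)^{1/\gamma}V_0\geq2^{-3/2}(2/3)^{1/\gamma}K^{-1/\gamma}\geq\tfrac14K^{-1/\gamma}.$$

Q.E.D.

## Appendix A.

We record two variants of the examples.

*Unconstrained coordinate descent.* Let $T_k\geq5$ satisfy $\sum_k1/T_k<\infty$, and take the last example of §6 with $n=5$ and $\gamma=2$. The conjugate $F^*$ is convex on $\Re^5$. Its gradient at $\pi$ is the projection of $\pi/2$ onto $C$, so it is Lipschitz continuous and vanishes at the origin.

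Each test constraint holds with equality when it is relaxed, so Lemma 6(b) applies to every line search, over the entire line. Thus exact coordinate minimization of $F^*$, started at $(\pi^0,0)$ and using the same order, has unique minimizers at every step. Its gradients are the points $z^j$, whose norms are at least $1/(8\sqrt5)$.

*Continuity of the cost.* Take $\ell=1$, $y^j=\rho/2$, $\psi(t)=t^2$, and $N=\infty$, but replace $C$ by $U$ in the definition of $F$, allowing the supremum to be infinite. The resulting $f$ is lower semicontinuous and strongly convex, and it has a finite conjugate. Its domain is

$$\{x\in U\mid\sup_j\langle v^j,u\rangle<\infty\}.$$

Let $\omega^1,\omega^2,\omega^3>0$ be the three limit points of $v^j/\|v^j\|$. The domain contains every point of $U$ with $\langle\omega^i,u\rangle<0$ for all $i$, and all its points satisfy $\langle\omega^i,u\rangle\leq0$ for all $i$. Its closure is therefore a polytope, and Assumption B holds for (3.1) with $P=C_f$ and $Q=\Re^4$.

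Lemma 6(a) is unaffected, and we still have $x^*=0$. So the cyclic run (5.7) converges to the nonoptimal point $(0,\rho/2)$. Hence the continuity requirement in Assumption A cannot be dropped from [18, Proposition 1(a)], even when Assumption B holds.
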